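\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Haus}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\range}{rg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Finite Uniqueness Sets for Ergodic Problems\\
in Generic Families of Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

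\begin{abstract}
The ergodic equation of a zero-sum game may have many solutions, and in a family of games this cannot always be cured by perturbation.
We consider games on a compact metric state space that depend in a Lipschitz way on $d$ real parameters.
We show that, after a generic state-dependent payment is added, for \emph{every} value of the parameter there is a set of at most $d+1$ states with the following property: a continuous subsolution that lies below a continuous supersolution at these states lies below it everywhere.
The parameters that require $k+1$ states or more form a set of Hausdorff dimension at most $d-k$.
Both bounds are attained.
If the Shapley operator is compact and has a bias, its set of biases is then isomorphic to that of a game with at most $d+1$ states.
The bounds also hold on the torus for coercive Hamilton--Jacobi equations and for degenerate Isaacs equations with Lipschitz coefficients.
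This gives a nonconvex counterpart of the theorem of Bernard and Contreras on static classes.
The proofs combine accretivity with a projection inequality for sets whose differences avoid prescribed signs.
\end{abstract}

\section{INTRODUCTION}

Let $T$ be the Shapley operator of a zero-sum game with compact state space $K$, and let $g \in C(K)$ be an additional payment depending only on the state.
The long-run behavior of the game is governed by the \emph{ergodic equation}
\begin{equation}
  \label{eq:ergodic}
  \lambda + u = g + T(u) ,
\end{equation}
whose unknowns are the mean payoff $\lambda \in \R$ and the \emph{bias} $u \in C(K)$.
For differential games it becomes
\begin{equation}
  \label{eq:pde}
  \lambda + F(x,Du,D^2u) = g(x) .
\end{equation}
We ask at how many states one has to look in order to determine a bias, or to compare two of them.

With one player, there is a well-developed answer.
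If $K$ is finite, one state in each critical class suffices~\cite{BCOQ92,AG03}.
In weak KAM theory this role is played by the static classes of the Aubry set~\cite{Fat08}, and uniqueness sets for other convex equations are built in~\cite{JMT19}.
There may be infinitely many static classes, but Ma\~n\'e's theorem~\cite{Man96} implies that a generic $g$ leaves only one.
Bernard and Contreras~\cite{BC08} treated all members of a family at once.
In a $d$-dimensional convex family of Tonelli Lagrangians, perturbed by a generic potential, every member has at most $d+1$ ergodic minimizing measures, hence at most $d+1$ static classes.
Bernard~\cite{Ber10} proved that the exceptional sets of potentials are rectifiable.
These proofs rest on the fact that minimizing measures are subgradients of a convex function of the potential.

With two players this convexity is lost.
Akian, Gaubert and Hochart~\cite{AGH18} proved the generic uniqueness of the bias for finite ergodic games with perfect information.
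They single out the description of the set of biases as a basic problem, and note that their result does not readily extend to nonconvex Hamilton--Jacobi equations.
Hochart~\cite{Hoc16,Hoc19} used the accretivity of $Id-T$ to obtain generic uniqueness for all ergodic games with finitely many states.
These theorems do not describe the biases when uniqueness fails.
Yet families of games may be unable to avoid this case, and they arise naturally: the cell problem of homogenization has to be solved for every value of a vector parameter.

Here we extend the bound $d+1$ to two-player games (Theorem~\ref{thm:main}).
Consider a Lipschitz family with $d$ parameters, made of Shapley operators, of coercive first-order equations on the torus, or of Isaacs equations on the torus with Lipschitz coefficients.
For a generic $g$ and every parameter, there is a set $S$ of at most $d+1$ states such that
\begin{equation}
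  \label{eq:max}
  \max_K (u-v) = \max_S (u-v)
\end{equation}
for all continuous subsolutions $u$ and supersolutions $v$ with the same constant $\lambda$.
Generic is meant both in the sense of Baire and in the sense of measure.
We also bound the dimension of the set of parameters that require a given number of states, and we prove that this set is rectifiable for almost every continuous (or smooth) $g$.
Property~\eqref{eq:max} bounds the dimension of the set of biases, but it is much stronger than such a bound (Example~\ref{ex:star}).
We make no claim about the existence of a bias.

We follow Hochart in using only accretivity.
It implies that the difference of two nearby exceptional payments cannot be positive on the whole of a set where some $u-v$ is maximal.
The difficulty is that these sets overlap, so that they do not give independent constraints.
We show that the codimension is nevertheless at least the number of points needed to meet all of them.
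The tool is an extension to higher codimension of the projection inequality for antichains of Engel, Mitsis, Pelekis and Reiher~\cite{EMPR20}.

\section{PRELIMINARIES ON ACCRETIVE FAMILIES}

\subsection{Definitions}

In all that follows, $K$ is a nonempty compact metric space and $C(K)$ carries the sup-norm $\|\cdot\|$.
The parameter space $\Theta$ is a $\sigma$-compact metric space.
We write $\dim$ for Hausdorff dimension, $\Haus^p$ for Hausdorff measure, and $[N] := \{1,\dots,N\}$.

We treat two cases together.
In the \emph{metric case} we put $\nu(t) := |t|$, and in the \emph{order case} $\nu(t) := \max(t,0)$.
If $w \in C(K)$ and $\nu(w)$ is not the zero function, the \emph{peak set} $M(w)$ is the set of points where $\nu(w)$ is maximal.

\begin{definition}
  \label{def:family}
  An \emph{accretive family} consists of set-valued maps $A^-_\theta, A^+_\theta : C(K) \rightrightarrows C(K)$, $\theta \in \Theta$, with the following property.
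  For every compact $\Theta_0 \subset \Theta$ and every $R>0$ there is $L \geq 1$ such that, whenever $\theta,\theta' \in \Theta_0$, $g \in A^-_\theta(u)$, $g' \in A^+_{\theta'}(v)$, the functions $u,v,g,g'$ have norm at most $R$, and $\nu(u-v) \neq 0$, some $x \in M(u-v)$ satisfies
  \begin{equation}
    \label{eq:accretive}
    \sgn\big(u(x)-v(x)\big) \, (g'-g)(x) \leq L \dist(\theta,\theta') .
  \end{equation}
\end{definition}

For a single map $A = A^- = A^+$, the metric case is the usual accretivity in $C(K)$.
In the order case, $g \in A^-_\theta(u)$ and $g \in A^+_\theta(v)$ will mean that $u$ is a subsolution and $v$ a supersolution.

A set $S \subset K$ is a \emph{uniqueness set} for $(\theta,g)$ if it meets $M(u-v)$ whenever $g \in A^-_\theta(u) \cap A^+_\theta(v)$ and $\nu(u-v) \neq 0$.
We denote by $\tau(\theta,g) \in \{0,1,\dots,\infty\}$ the least cardinality of such a set.

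\subsection{Small Sets}

Let $\Y$ be a dense linear subspace of $C(K)$.
We call a set \emph{$\Y$-negligible} if it is covered by countably many closed sets $D \subset C(K)$, each of which admits a linear map $\Psi: \R^N \to \Y$, for some $N$, such that
\[
  \Leb \{ a \in \R^N \mid g + \Psi a \in D \} = 0 \quad \text{for all } g \in C(K) .
\]

This covers the usual notions of genericity.
Suppose that $\Y$ is a separable Fr\'echet space continuously included in $C(K)$, such as $C(K)$ or $C^\infty(\Tor^n)$.
Then $D \cap \Y$ is closed with empty interior, so the trace on $\Y$ of a negligible set is meager.
This trace is also \emph{Haar null}: it lies in a universally measurable set all of whose translates are null for some Borel probability measure.
Indeed, for $D \cap \Y$ one takes the image under $\Psi$ of the uniform measure on $[0,1]^N$, and countable unions of Haar null sets are Haar null~\cite{Chr72}.
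Finally, if $\Y$ is the Cameron--Martin space of a Gaussian measure with full support in $C(K)$, negligible sets are null for that measure, by Fubini's theorem and quasi-invariance.

A subset of a Euclidean space is \emph{$p$-rectifiable} if, up to an $\Haus^p$-null set, it is covered by countably many Lipschitz images of $\R^p$.
For $p=0$ this means that it is countable.

\subsection{Sets with Forbidden Signs}

Fix integers $1 \leq m \leq N$ and put $j := N-m$.
Suppose that a sign vector $\sigma^I \in \{-1,1\}^I$ is given for every $I \subset [N]$ with $|I| = j+1$.
No compatibility between these vectors is required.
We call
\[
  \gamma(b) := \max_{|I| = j+1} \, \min_{i \in I} \sigma^I_i b_i , \qquad b \in \R^N ,
\]
an \emph{$m$-gauge}.
Thus $\gamma(b) \leq 0$ means that $b$ avoids one open orthant in each set of $j+1$ coordinates.

For a bounded set $B$, let $n_\varepsilon(B)$ be the number of cubes $\prod_i [\varepsilon z_i, \varepsilon (z_i+1))$, with integers $z_i$, that meet $B$.
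Let $\pi_J$ be the projection on the coordinates in $J$.

\begin{lemma}
  \label{lem:count}
  Let $\gamma$ be an $m$-gauge, let $\varepsilon>0$, and let $B \subset \R^N$ be a bounded set with $\gamma(a'-a) \leq \varepsilon$ for all $a,a' \in B$.
  Then, with $c_N := 2^N N^{2^N}$,
  \[
    n_\varepsilon(B) \leq c_N \max_{|J| = N-m} n_\varepsilon(\pi_J B) .
  \]
\end{lemma}

\begin{proof}
Split the indices $z \in \Z^N$ of the cubes meeting $B$ into $2^N$ classes modulo $2$, and let $W$ be one class.
If $z,z' \in W$ and $\sigma^I_i (z'_i - z_i) > 0$, this number is at least $2$, so points $a,a'$ of the two cubes satisfy $\sigma^I_i (a'_i - a_i) > \varepsilon$.
Hence $\gamma(z'-z) \leq 0$ for all $z,z' \in W$.

Fix $I$ with $|I|=j+1$.
We first partition $\pi_I W$ into sets $P^I_i$, $i \in I$, such that on $P^I_i$ the coordinate $i$ is determined by the others.
This step is taken from~\cite[Th.~1.5]{EMPR20}.
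After relabeling and reflecting, assume that $I = [j+1]$ and $\sigma^I = (1,\dots,1)$.
Put $G_0 := \pi_I W$.
Let $P^I_i$ consist of the points of $G_{i-1}$ that are lowest in $G_{i-1}$ on their line parallel to the $i$th axis, and put $G_i := G_{i-1} \setminus P^I_i$.
Each point of $G_i$ can be moved to a point of $G_{i-1}$ by strictly lowering its coordinate $i$.
If $G_{j+1}$ were nonempty, doing so for $i = j+1,\dots,1$ would give two points of $G_0$ whose difference is positive in every coordinate.
This is excluded, so the sets $P^I_i$ partition $\pi_I W$.

Define the \emph{type} of $z \in W$ as the map sending each $I$ to the index $i$ such that $\pi_I z \in P^I_i$.
There are at most $N^{2^N}$ types.
Let $W'$ be the set of points of a given type, and let $J \subset [N]$ be minimal for inclusion such that $\pi_J$ is injective on $W'$.
If $|J| > j$, choose $I \subset J$ with $|I| = j+1$.
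On $W'$, one coordinate in $I$ is determined by the other coordinates in $I$, so it can be deleted from $J$.
This contradicts minimality.
Thus $|J| \leq j$, and after enlarging $J$ to size $j$ we get $|W'| \leq n_\varepsilon(\pi_J B)$.
We conclude by summing over types and classes.
\end{proof}

The next result is needed only for the rectifiability statements.
As in~\cite{EMPR20}, we use differentiation on most of the set and counting on the remainder.

\begin{proposition}
  \label{prop:rect}
  Let $\gamma$ be an $m$-gauge, let $d \geq 1$, and let $E \subset \R^d \times \R^N$ be a closed set such that
  \[
    \gamma(a'-a) \leq L |\theta'-\theta|_\infty \quad \text{for all } (\theta,a), (\theta',a') \in E .
  \]
  Put $p := d+N-m$.
  Then $E$ is $p$-rectifiable and has locally finite $\Haus^p$-measure.
\end{proposition}

\begin{proof}
We may assume that $E$ is compact and, after rescaling $\theta$, that $L=1$.
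Write $\Pi_J(\theta,a) := (\theta,\pi_J a)$.
Let $E' \subset E$ be compact.
Applying Lemma~\ref{lem:count} above each $\varepsilon$-cube of $\R^d$ gives $n_\varepsilon(E') \leq c_N \sum_{|J|=j} n_\varepsilon(\Pi_J E')$.
For a compact set $B \subset \R^p$, we have $\varepsilon^p n_\varepsilon(B) \to \Leb(B)$ as $\varepsilon \to 0$.
Hence, for a constant $c$ depending only on $d$ and $N$,
\begin{equation}
  \label{eq:proj}
  \Haus^p(E') \leq c \sum_{|J|=j} \Leb(\Pi_J E') .
\end{equation}
In particular $\Haus^p(E) < \infty$.

Let $|I| = j+1$.
Differences of points of $\Pi_I E \subset \R^{p+1}$ avoid the open cone $\{ \min_{i \in I} \sigma^I_i a_i > |\theta|_\infty \}$ and its opposite.
This cone contains $(0,\sigma^I)$, so the orthogonal projection along that vector is bi-Lipschitz on $\Pi_I E$.
Therefore $\Pi_I E \subset f(\R^p)$ for a Lipschitz map $f: \R^p \to \R^{p+1}$.

Let $J \subset I$ with $|J|=j$, and consider the Lipschitz map $h := \Pi_J \circ f$ from $\R^p$ to itself.
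By Rademacher's theorem and the area formula, the points where $Dh$ is singular or does not exist are mapped into a Borel null set $O_{I,J} \subset \R^p$.
The other points are covered by countably many sets on which $h$ is bi-Lipschitz~\cite[3.2.2, 3.2.3]{Fed69}.
So the part of $\Pi_I E$ not lying above $O_{I,J}$ is covered by countably many graphs of Lipschitz functions of $(\theta,\pi_J a)$.

Put $O_J := \bigcup_{I \supset J} O_{I,J}$.
Applying the above to each of the $m$ coordinates outside $J$, we see that $E \setminus \Pi_J^{-1}(O_J)$ is covered by countably many Lipschitz graphs over $\R^p$.
There remains the Borel set $E \cap \bigcap_J \Pi_J^{-1}(O_J)$.
It has finite $\Haus^p$-measure, and its compact subsets are null by~\eqref{eq:proj}.
By inner regularity it is null.
\end{proof}

\section{UNIQUENESS SETS FOR ACCRETIVE AND NONEXPANSIVE MAPS}

\subsection{Generic Finiteness}

The following theorem holds both in the metric case and in the order case.
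It requires neither surjectivity of the operators nor compactness of the sets of solutions.

\begin{theorem}
  \label{thm:abstract}
  Consider an accretive family with $\dim \Theta \leq s < \infty$, and a dense linear subspace $\Y$ of $C(K)$.
  For all $g$ outside a $\Y$-negligible set and all integers $m \geq 1$, the set $\{ \theta \mid \tau(\theta,g) \geq m \}$ is empty if $m > s$, and has Hausdorff dimension at most $s-m$ otherwise.
\end{theorem}

We deduce it from a lemma that turns the absence of a small uniqueness set into forbidden signs.
Cutting an exceptional set into countably many pieces, according to the position of the solutions, is an idea used by Zaj\'i\v{c}ek for monotone operators~\cite{Zaj78}.
By a \emph{$\rho$-partition} we mean a finite family of nonnegative continuous functions with sum $1$ and supports of diameter less than $\rho$.
Zero functions are allowed.

\begin{lemma}
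  \label{lem:local}
  Consider an accretive family, and let $m \geq 1$.
  The set $\{(\theta,g) \mid \tau(\theta,g) \geq m\}$ is covered by countably many closed sets $Z$, each with the following property.
  We have $Z \subset \Theta_0 \times C(K)$ for a compact $\Theta_0 \subset \Theta$, and there are $L \geq 1$ and $\rho > 0$ such that every $\rho$-partition $(\varphi_i)_{i \in [N]}$ with $N \geq m$ admits an $m$-gauge $\gamma$ with
  \begin{equation}
    \label{eq:gauge}
    \gamma(b) \leq L \dist(\theta,\theta') + \Big\| g'-g - \sum_i b_i \varphi_i \Big\|
  \end{equation}
  for all $(\theta,g), (\theta',g') \in Z$ and all $b \in \R^N$.
\end{lemma}

\begin{proof}
Fix an increasing sequence of compact sets $\Theta_R$, $R = 1,2,\dots$, with union $\Theta$, and a countable base of bounded open subsets of $C(K)$.
Let $\tau(\theta_*,g_*) \geq m$.

\emph{Step 1: finitely many peak sets.}
Consider the pairs $(u,v)$ with $g_* \in A^-_{\theta_*}(u) \cap A^+_{\theta_*}(v)$ and $\nu(u-v) \neq 0$.
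The open sets $(K \setminus M(u-v))^{m-1}$ cover $K^{m-1}$.
Choose a finite subcover, given by pairs $(u_l,v_l)$, and put $w_l := u_l - v_l$.
(If $m=1$, choose any one pair.)
By compactness, there is $\rho>0$ such that every set of at most $m-1$ points is at distance at least $2\rho$ from one of the sets $M(w_l)$.

Let $c := \min_l \max \nu(w_l) > 0$.
Decrease $\rho$ so that $|w_l(x) - w_l(y)| < c/2$ for all $l$ when $\dist(x,y) \leq 2\rho$.
Let $U_l$ be the open $\rho$-neighborhood of $M(w_l)$.
Then $|w_l| > c/2$ on $U_l$, and $w_l$ has a constant nonzero sign on each set of diameter less than $\rho$ that meets $U_l$.
Choose $\delta \in (0,c/2)$ so small that, for all $l$, the condition $\|w - w_l\| < \delta$ implies $\nu(w) \neq 0$ and $M(w) \subset U_l$.
It also implies $\sgn w = \sgn w_l$ on $U_l$.

\emph{Step 2: the pieces.}
Choose basic open sets $B^-_l \ni u_l$ and $B^+_l \ni v_l$ of diameter less than $\delta/2$.
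Choose an integer $R$ such that $\theta_* \in \Theta_R$ and such that $g_*$ and all the sets $B^\pm_l$ lie in the ball of radius $R$ about $0$.
Let $Z'$ be the set of $(\theta,g)$ with $\theta \in \Theta_R$, $\|g\| \leq R$, and
\[
  g \in A^-_\theta(B^-_l) \cap A^+_\theta(B^+_l) \quad \text{for all } l .
\]
It contains $(\theta_*,g_*)$, and there are only countably many sets of this form.
Let $Z$ be its closure, and let $L$ be given by Definition~\ref{def:family} for $\Theta_R$ and $R$.

\emph{Step 3: the signs.}
Let $(\varphi_i)$ be a $\rho$-partition and let $|I| = N-m+1$.
There are $m-1$ indices outside $I$.
Picking a point in each of the corresponding nonempty supports, we find by Step~1 an index $l$ such that all these supports miss $U_l$.
For $i \in I$, let $\sigma^I_i$ be the sign of $w_l$ on the support of $\varphi_i$ if this support meets $U_l$, and let $\sigma^I_i := 1$ otherwise.

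Let $(\theta,g),(\theta',g') \in Z'$.
Take $u \in B^-_l$ and $v \in B^+_l$ with $g \in A^-_\theta(u)$ and $g' \in A^+_{\theta'}(v)$.
Since $\|u-v-w_l\| < \delta$, condition~\eqref{eq:accretive} gives $x \in U_l$ such that
\[
  \xi \, (g'-g)(x) \leq L \dist(\theta,\theta') , \qquad \xi := \sgn w_l(x) .
\]
Every $i$ with $\varphi_i(x) > 0$ belongs to $I$ and has $\sigma^I_i = \xi$.
Hence $\min_{i \in I} \sigma^I_i b_i \leq \xi \sum_i b_i \varphi_i(x)$, which is at most the right-hand side of~\eqref{eq:gauge}.
Taking the maximum over $I$ proves~\eqref{eq:gauge} on $Z'$, and it extends to $Z$ by continuity.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:abstract}.}
Fix $m$, a set $Z \subset \Theta_0 \times C(K)$ given by Lemma~\ref{lem:local}, and a rational number $t \geq 0$ with $t > s-m$.
If $m > s$, the value $t=0$ is allowed.
Let $Z_g := \{\theta \mid (\theta,g) \in Z\}$, and let $h(g)$ be the infimum of $\sum_l r_l^t$ over all at most countable covers of $Z_g$ by open balls of $\Theta_0$ with radii $r_l>0$.
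If $h(g) = 0$, then $\dim Z_g \leq t$, and $Z_g$ is empty when $t=0$.
There are countably many triples $(m,Z,t)$, so it suffices to show that $\{h > 0\}$ is $\Y$-negligible.

Since $Z$ is closed and $\Theta_0$ is compact, an open cover of $Z_g$ also covers $Z_{g'}$ for $g'$ near $g$.
So $h$ is upper semicontinuous, and $\{h>0\}$ is the union of the closed sets $\{h \geq 1/i\}$, $i \geq 1$.
It remains to find $\Psi$ such that, for every $g$, we have $h(g+\Psi a) = 0$ for almost every $a$.

Fix a $\rho$-partition $(\varphi_i)_{i \in [N]}$ with $N \geq m$, and its gauge $\gamma$.
Choose successively $\eta \in (0,1)$ with $t+m-\eta > s$, an integer $q \geq 2$ with $q^\eta \geq c_N$, and functions $\psi_i \in \Y$ with $\sum_i \|\psi_i - \varphi_i\| \leq 1/(2q)$.
Put $\Psi a := \sum_i a_i \psi_i$.
Given $g \in C(K)$, let
\begin{equation}
  \label{eq:E}
  E := \{ (\theta,a) \in \Theta_0 \times \R^N \mid (\theta, g+\Psi a) \in Z \} .
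\end{equation}
By~\eqref{eq:gauge}, any two points of this closed set satisfy
\begin{equation}
  \label{eq:approx}
  \gamma(a'-a) \leq L \dist(\theta,\theta') + \frac{|a'-a|_\infty}{2q} .
\end{equation}

Let $Q$ be a cube of the unit grid and $U$ an open ball of $\Theta_0$ of radius $r$.
Let $B_U$ be the set of $a \in Q$ such that $(\theta,a) \in E$ for some $\theta \in U$.
It is Borel because $U$ is $\sigma$-compact.
We claim that
\begin{equation}
  \label{eq:volume}
  \Leb(B_U) \leq (4Lqr)^{m-\eta} .
\end{equation}
This is clear if $4Lr > 1$.
Otherwise, let $k \geq 0$ be the largest integer with $4Lr \leq q^{-k}$.
If $0 \leq i < k$ and $a,a' \in B_U$ lie in the same grid cube of side $q^{-i}$, then~\eqref{eq:approx} gives
\[
  \gamma(a'-a) \leq \tfrac12 q^{-k} + \tfrac12 q^{-i-1} \leq q^{-i-1} .
\]
By Lemma~\ref{lem:count}, $B_U$ meets at most $c_N q^{N-m}$ of the $q^N$ subcubes of side $q^{-i-1}$ of that cube.
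By induction on $i$,
\[
  \Leb(B_U) \leq (c_N q^{-m})^k \leq q^{-k(m-\eta)} .
\]
As $q^{-k} < 4Lqr$, this proves~\eqref{eq:volume}.

Now cover $\Theta_0$ by open balls $U_l$ of radii $r_l$.
For $a \in Q$, the balls $U_l$ with $a \in B_{U_l}$ cover $Z_{g+\Psi a}$.
Therefore
\begin{align*}
  \int_Q h(g+\Psi a) \, da &\leq \sum_l r_l^t \Leb(B_{U_l}) \\
  &\leq (4Lq)^{m-\eta} \sum_l r_l^{t+m-\eta} .
\end{align*}
The last sum can be made arbitrarily small, because $t+m-\eta > \dim \Theta_0$.
So the integral vanishes for every $Q$.
\hfill$\blacksquare$

\subsection{Rectifiability}

If $\Y$ contains partitions of unity, the error term in~\eqref{eq:approx} disappears and more can be said.

\begin{theorem}
  \label{thm:rect}
  Consider an accretive family with $\Theta = \R^d$.
  Let $\Y$ be a separable Fr\'echet space, continuously included in $C(K)$, that contains a $\rho$-partition for every $\rho>0$.
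  For all $g$ outside a Haar null subset of $\Y$ and all $1 \leq m \leq d$, the set $\{\theta \mid \tau(\theta,g) \geq m\}$ is $(d-m)$-rectifiable.
\end{theorem}

\begin{proof}
Fix $m$ and a set $Z$ given by Lemma~\ref{lem:local}, and put $k := d-m$.
Call $g \in \Y$ \emph{good} if $Z_g$ is $k$-rectifiable and $\Haus^k(Z_g) < \infty$.
Take a $\rho$-partition in $\Y$ with $N \geq m$, and put $\Psi a := \sum_i a_i \varphi_i$.
For every $g \in \Y$, the set $E$ of~\eqref{eq:E} satisfies the hypothesis of Proposition~\ref{prop:rect}, by~\eqref{eq:gauge}.
So it is $(N+k)$-rectifiable, with locally finite measure.

Almost every level set of a Lipschitz map from a compact $(N+k)$-rectifiable set of finite $\Haus^{N+k}$-measure to $\R^N$ is $k$-rectifiable with finite $\Haus^k$-measure~\cite[3.2.22]{Fed69}.
Applied to the map $(\theta,a) \mapsto a$, this shows that $g + \Psi a$ is good for almost every $a$.

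It remains to check that the set of good $g$ is universally measurable.
Define the approximate measures $\Haus^k_\delta$ with open covers.
Then $g \mapsto \Haus^k_\delta(Z_g)$ is upper semicontinuous, so $g \mapsto \Haus^k(Z_g)$ is Borel.
This settles the case $k=0$.
For $k \geq 1$ and $f \in C([0,1]^k,\R^d)$, the quantity $\Haus^k(Z_g \setminus \range f)$ equals
\[
  \sup_{i,l \geq 1} \Haus^k_{1/l} \big( \{ \theta \in Z_g \mid \dist(\theta, \range f) \geq 1/i \} \big) ,
\]
so it is Borel in $(g,f)$ for the same reason.
Finitely many Lipschitz images of $[0,1]^k$ lie in a single one.
Hence $g$ is good if and only if $\Haus^k(Z_g) < \infty$ and, for every $i \geq 1$, some Lipschitz map $f$ satisfies $\Haus^k(Z_g \setminus \range f) \leq 1/i$.
Lipschitz maps form a Borel set, so the set of good $g$ is analytic, hence universally measurable.
\end{proof}

\subsection{Fixed Points of Nonexpansive Maps}

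We say that maps $T_\theta : C(K) \to C(K)$ form a \emph{Lipschitz family} if $\theta \mapsto T_\theta(u)$ is Lipschitz on compact sets, uniformly for $u$ in bounded sets.

\begin{corollary}
  Let $(T_\theta)_{\theta \in \R^d}$ be a Lipschitz family of nonexpansive self-maps of $C(K)$, and let $\Y$ be a dense linear subspace.
  For all $g$ outside a $\Y$-negligible set and all $\theta$, the restriction to some set of at most $d$ points of $K$ is an isometry on the fixed point set of $g+T_\theta$.
\end{corollary}

\begin{proof}
Take $A^\pm_\theta := Id - T_\theta$ in the metric case.
At any $x \in M(u-v)$, the left-hand side of~\eqref{eq:accretive} is at most
\[
  -\|u-v\| + \|T_\theta(u) - T_{\theta'}(v)\| \leq \|T_\theta(v) - T_{\theta'}(v)\| .
\]
So the family is accretive, and Theorem~\ref{thm:abstract} applies.
\end{proof}

\section{APPLICATION TO GAMES WITH ERGODIC PAYOFF}

\subsection{Stochastic and Differential Games}

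A \emph{Shapley operator} on $C(K)$ is a self-map that preserves the order and commutes with the addition of constants.
The main example is
\[
  T(u)(x) = \inf_{\alpha} \sup_{\beta} \Big( r^{\alpha\beta}(x) + \int_K u \, dP^{\alpha\beta}_x \Big) ,
\]
with payments $r^{\alpha\beta}$ and transition probabilities $P^{\alpha\beta}_x$, provided that it maps $C(K)$ to itself.
We consider three classes of families.

\smallskip\noindent
(G) \emph{Stochastic games.}
Equation~\eqref{eq:ergodic} for a Lipschitz family of Shapley operators $T_\theta$.

\smallskip\noindent
(H) \emph{Coercive Hamilton--Jacobi equations.}
Equation~\eqref{eq:pde} on the torus $K = \Tor^n$, with $F_\theta = H_\theta(x,p)$ continuous in $(\theta,x,p)$.
We assume that $H$ is Lipschitz in $\theta$ on compact sets of $(\theta,x,p)$, and that $H_\theta(x,p) \to +\infty$ as $|p| \to \infty$, uniformly in $x$ and for $\theta$ in compact sets.
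No convexity is assumed.

\smallskip\noindent
(I) \emph{Isaacs equations.}
Equation~\eqref{eq:pde} on $K = \Tor^n$, with $F_\theta(x,p,X)$ equal to
\[
  \sup_\alpha \inf_\beta \Big( -\operatorname{tr}\big( \Sigma^{\alpha\beta} (\Sigma^{\alpha\beta})^{\mathsf T} X \big) - f^{\alpha\beta} \cdot p - r^{\alpha\beta}_\theta \Big) .
\]
The coefficients $\Sigma^{\alpha\beta}(x)$, $f^{\alpha\beta}(x)$ and $r^{\alpha\beta}_\theta(x)$ are bounded and Lipschitz in their arguments, uniformly in $(\alpha,\beta)$, for $\theta$ in any compact set.
Only the payment depends on $\theta$.
The diffusion may degenerate.

\smallskip
A \emph{subsolution} (resp.\ \emph{supersolution}) for $(\theta,\lambda,g)$ is a continuous function satisfying the equation with $\leq$ (resp.\ $\geq$).
In classes (H) and (I) this is meant in the viscosity sense~\cite{CIL92}.
Both notions are invariant under the addition of constants.

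\begin{lemma}
  \label{lem:comparison}
  Consider a family of class (G), (H) or (I).
  Let $u$ be a subsolution for $(\theta,\lambda,g)$ and $v$ a supersolution for $(\theta',\lambda',g')$.
  Then some maximum point $x$ of $u-v$ satisfies
  \[
    g'(x) - g(x) \leq \lambda' - \lambda + L \dist(\theta,\theta') .
  \]
  The constant $L$ is uniform for $\theta,\theta'$ in a compact set and the other data in bounded sets.
\end{lemma}

\begin{proof}
In class (G), we have
\[
  g'-g \leq \lambda'-\lambda - (u-v) + T_\theta(u) - T_{\theta'}(v)
\]
and $T_\theta(u) \leq T_\theta(v) + \max(u-v)$.
So any maximum point works.

In the other classes we double the variables.
View $u,v$ as periodic functions, and let $(x_\varepsilon,y_\varepsilon)$ maximize $u(x) - v(y) - |x-y|^2/(2\varepsilon)$.
Put $p_\varepsilon := (x_\varepsilon - y_\varepsilon)/\varepsilon$.
By~\cite[Lemma~3.1]{CIL92}, $|x_\varepsilon - y_\varepsilon|^2/\varepsilon \to 0$, and along a subsequence both points converge in $\Tor^n$ to a maximum point $x$ of $u-v$.
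The viscosity inequalities give
\begin{align*}
  \lambda + F_\theta(x_\varepsilon,p_\varepsilon,X_\varepsilon) &\leq g(x_\varepsilon) , \\
  \lambda' + F_{\theta'}(y_\varepsilon,p_\varepsilon,X'_\varepsilon) &\geq g'(y_\varepsilon) ,
\end{align*}
where the matrices are absent in class (H) and are provided by~\cite[Th.~3.2]{CIL92} in class (I).

In class (H), the first inequality bounds $p_\varepsilon$ in terms of $\|g-\lambda\|$ and the compact set of parameters.
We subtract the two inequalities and pass to the limit.
In class (I), the standard estimate of~\cite[Ex.~3.6]{CIL92} gives
\[
  \limsup_{\varepsilon \to 0} \big( F_\theta(y_\varepsilon,p_\varepsilon,X'_\varepsilon) - F_\theta(x_\varepsilon,p_\varepsilon,X_\varepsilon) \big) \leq 0 .
\]
Moreover $|F_\theta - F_{\theta'}| \leq L \dist(\theta,\theta')$ everywhere, and we conclude in the same way.
\end{proof}

\subsection{Finitely Many States Control the Biases}

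Let $\kappa(\theta,g)$ be the least cardinality of a set $S \subset K$ such that~\eqref{eq:max} holds for every $\lambda$, every subsolution $u$ and every supersolution $v$ for $(\theta,\lambda,g)$.
Our main result is the following.

\begin{theorem}
  \label{thm:main}
  Consider a family of class (G), (H) or (I) with $\dim \Theta \leq d < \infty$, and a dense linear subspace $\Y$ of $C(K)$.

  (i) For all $g$ outside a $\Y$-negligible set,
  \[
    \kappa(\theta,g) \leq d+1 \quad \text{for every } \theta \in \Theta ,
  \]
  and, for every integer $0 \leq k \leq d$,
  \[
    \dim \{ \theta \mid \kappa(\theta,g) \geq k+1 \} \leq d-k .
  \]

  (ii) Let $\Theta = \R^d$ and let $\Y$ be as in Theorem~\ref{thm:rect}, for instance $C(K)$ or $C^\infty(\Tor^n)$.
  For all $g$ outside a Haar null subset of $\Y$ and every integer $0 \leq k \leq d$, the set $\{ \theta \mid \kappa(\theta,g) \geq k+1 \}$ is $(d-k)$-rectifiable.
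  In particular, only countably many parameters require $d+1$ states.
\end{theorem}

\begin{proof}
We treat the ergodic constant as one more parameter.
For $(\theta,\lambda) \in \Theta \times \R$, let $A^-_{(\theta,\lambda)}(u)$ (resp.\ $A^+_{(\theta,\lambda)}(u)$) be the set of $g$ such that $u$ is a subsolution (resp.\ supersolution) for $(\theta,\lambda,g)$.
By Lemma~\ref{lem:comparison}, this is an accretive family in the order case.

The same lemma, with $\theta=\theta'$ and $g=g'$, gives $\lambda \leq \lambda'$.
So, for given $(\theta,g)$, at most one value of $\lambda$ admits both a subsolution and a supersolution.
Adding a constant to $u$ makes $\max(u-v)$ positive without moving the maximum points.
Hence
\[
  \kappa(\theta,g) = \max_{\lambda \in \R} \tau\big((\theta,\lambda),g\big) .
\]
Finally, $\dim(\Theta \times \R) \leq d+1$, because the product of a ball of radius $r \leq 1$ with a unit interval is covered by $O(1/r)$ sets of diameter $O(r)$.
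We apply Theorems~\ref{thm:abstract} and~\ref{thm:rect} on $\Theta \times \R$ with $m = k+1$, and project on $\Theta$.
\end{proof}

For a single equation ($d=0$) and a generic $g$, this is a comparison principle at one point: there is a state $z$ such that $u(z) \leq v(z)$ implies $u \leq v$.
Note also that $d$ need not be an integer in~(i).
Using the metric $|\theta-\theta'|^\alpha$, one sees that an $\alpha$-H\"older dependence on $d$ real parameters gives $\kappa \leq d/\alpha + 1$.

With finitely many states, we obtain a stratification of the space of payments.
It strengthens the generic uniqueness theorem of~\cite{Hoc16}, and it needs no ergodicity assumption.

\begin{corollary}
  Let $T$ be a Shapley operator on $\R^n$ and let $1 \leq k < n$.
  The set of $g \in \R^n$ for which no set of $k$ states satisfies~\eqref{eq:max} is $(n-k)$-rectifiable.
\end{corollary}

\begin{proof}
Use the accretive family of the previous proof, with $\lambda$ as the only parameter.
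Apply Lemma~\ref{lem:local} with $m=k+1$ and with the canonical basis of $\R^n$ as the partition.
By Proposition~\ref{prop:rect}, each piece $Z \subset \R \times \R^n$ is $(n-k)$-rectifiable.
So is its projection on $\R^n$.
\end{proof}

\begin{example}[{\em the cell problem}]
  Let $H(x,p)$ be continuous and coercive on $\Tor^n \times \R^n$, and locally Lipschitz in $p$ uniformly in $x$.
  The equations
  \[
    \lambda + H(x, P+Du) = g(x) , \qquad P \in \R^n ,
  \]
  are all solvable (see~\cite{Tra21}) and form a family of class (H).
  Thus, for $g$ in a residual subset of $C^\infty(\Tor^n)$ and for every $P$, there is a set of at most $n+1$ points satisfying~\eqref{eq:max}.
  The same bound holds for Isaacs operators as in~(I), where $P$ only adds $f^{\alpha\beta} \cdot P$ to the payment.

  Suppose that $H$ is a Tonelli Hamiltonian, and let $h$ be the Peierls barrier of the equation~\cite{Fat08}.
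  For $y$ in the Aubry set, $u = -h(\cdot,y)$ is a subsolution, $v = h(y,\cdot)$ is a solution, and $u-v$ is maximal exactly on the static class of $y$.
  So the number of static classes is at most $\kappa$.
  We recover~\cite[Cor.~4]{BC08} for autonomous systems on the torus, though not the bound on minimizing measures from which it is derived there.
\end{example}

In the next two examples, $(e_i)$ is the canonical basis of $\R^n$.

\begin{example}[{\em sharpness}]
  Let $n = d+1$ and $T_i(x) := \max(x_i, \max_l x_l - 1)$.
  If the coordinate $i$ of $h \in \R^n$ is maximal, then $h + e_i$ is a bias of $h+T$, with $\lambda = \max_l h_l$.
  Since $e_i - e_l$ is maximal only at $i$ when $l \neq i$, the number $\kappa$ is at least the number of maximal coordinates of $h$.

  Take $T_\theta := (\theta,0) + T$ for $\theta \in \R^d$.
  For \emph{every} $g$ and $0 \leq k \leq d$, the parameters for which $g + (\theta,0)$ has at least $k+1$ maximal coordinates include a nonempty polyhedron of dimension $d-k$.
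  So both bounds of Theorem~\ref{thm:main}(i) are attained in class~(G).
  Composing with a continuous surjection $\R \to \R^d$ shows that mere continuity in the parameter would give no bound.
\end{example}

\begin{example}[{\em dimension does not control $\kappa$}]
  \label{ex:star}
  Let $n \geq 2$, let $\mu(x)$ be the second largest coordinate of $x \in \R^n$, and put
  \[
    T_i(x) := \max\big( \mu(x), \min(x_i, \mu(x)+1) \big) .
  \]
  Up to constants, the biases of $T$ are the vectors $t e_i$ with $0 \leq t \leq 1$ and $i \in [n]$.
  This set has dimension one.
  However, the biases $e_i$ and $0$ agree outside state $i$, so all $n$ states are needed to distinguish the biases.

  Even uniqueness of the bias does not bound $\kappa$.
  Let $n = 2r+1$ and let every $T_i(x)$ be the median of $x$.
  The only biases are the constant vectors.
  If $B,B'$ are disjoint sets of $r$ states, then $-\mathbf{1}_B$ is a subsolution and $\mathbf{1}_{B'}$ is a supersolution for $\lambda=0$.
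  Their difference is maximal only at the remaining state, so $\kappa = n$.
\end{example}

\subsection{Reduction to a Game with Finitely Many States}

An operator is \emph{compact} if it maps bounded sets to relatively compact sets.
Under this assumption, a finite uniqueness set carries a game that has the same biases.

\begin{theorem}
  \label{thm:reduction}
  Consider an equation of class (G) with a compact Shapley operator, or of class (H).
  Suppose that its set $\mathcal{B}$ of biases is nonempty and that a finite set $S$ satisfies~\eqref{eq:max}.
  Then there is a Shapley operator $T_S$ on $\R^S$ such that $u \mapsto u|_S$ is a bijection from $\mathcal{B}$ onto the set of biases of $T_S$.
  This bijection is an isometry and an order isomorphism, and it commutes with the addition of constants.
\end{theorem}

\begin{proof}
Let $\lambda$ be the ergodic constant.
In both cases $\mathcal{B}$ is the fixed point set of a compact Shapley operator $\widehat T$.
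In class (G), take $\widehat T := g - \lambda + T$.
In class (H), let $\widehat T(w)$ be the solution $v$ of $v + H(x,Dv) = w + g - \lambda$.
Existence, comparison and Lipschitz bounds for this coercive equation are standard~\cite{Tra21}.

For $y \in \R^S$, put
\begin{align*}
  \mathcal{U}(y) &:= \{ u \in \mathcal{B} \mid u|_S \geq y \} , \\
  \mathcal{D}(y) &:= \{ v \in \mathcal{B} \mid v \leq u \text{ for all } u \in \mathcal{U}(y) \} .
\end{align*}
By~\eqref{eq:max}, $\mathcal{D}(y)$ contains every bias $v$ with $v|_S \leq y$.
Since constants can be added to biases, both sets are nonempty.

Let $v_1,v_2 \in \mathcal{D}(y)$ and $w := \max(v_1,v_2)$.
Then $w \leq \widehat T(w)$, so the iterates $\widehat T^k(w)$ increase, and they stay below every element of $\mathcal{U}(y)$.
By compactness they converge uniformly, and the limit is an element of $\mathcal{D}(y)$ above $v_1$ and $v_2$.
Thus the sets $\{ v \in \mathcal{D}(y) \mid v \geq v' \}$, for $v' \in \mathcal{D}(y)$, have the finite intersection property.
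They are closed bounded sets of fixed points, hence compact.
Therefore $\mathcal{D}(y)$ has a greatest element $\Phi(y)$.

By construction, $\Phi$ preserves the order and commutes with the addition of constants.
If $u \in \mathcal{B}$, then $u$ belongs to both $\mathcal{U}(u|_S)$ and $\mathcal{D}(u|_S)$, so $\Phi(u|_S) = u$.
Consequently, $T_S(y) := \Phi(y)|_S$ is a Shapley operator whose fixed points are exactly the restrictions of the elements of $\mathcal{B}$.
As it has fixed points, its ergodic constant is $0$, and its biases are its fixed points.
The properties of the bijection follow from~\eqref{eq:max}.
\end{proof}

Every Shapley operator on $\R^S$ comes from a game with state space $S$, possibly with infinitely many actions~\cite{Kol92}.
Theorems~\ref{thm:main} and~\ref{thm:reduction} therefore give the following description for a $d$-parameter family of class (H), or of class (G) with compact operators.
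For a generic $g$, every nonempty set of biases in the family is isomorphic to the set of biases of a game with at most $d+1$ states.

\begin{thebibliography}{99}

\bibitem{BCOQ92}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem{AG03}
M.~Akian and S.~Gaubert, ``Spectral theorem for convex monotone homogeneous maps, and ergodic control,'' \emph{Nonlinear Anal.}, vol.~52, 2003.

\bibitem{Fat08}
A.~Fathi, \emph{Weak KAM Theorem in Lagrangian Dynamics}, lecture notes, 2008.

\bibitem{JMT19}
W.~Jing, H.~Mitake, and H.~V. Tran, ``Generalized ergodic problems: existence and uniqueness structures of solutions,'' arXiv:1902.05034.

\bibitem{Man96}
R.~Ma\~n\'e, ``Generic properties and problems of minimizing measures of Lagrangian systems,'' \emph{Nonlinearity}, vol.~9, 1996.

\bibitem{BC08}
P.~Bernard and G.~Contreras, ``A generic property of families of Lagrangian systems,'' \emph{Ann. of Math.}, vol.~167, 2008.

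\bibitem{Ber10}
P.~Bernard, ``On the number of Mather measures of Lagrangian systems,'' arXiv:1001.3082.

\bibitem{AGH18}
M.~Akian, S.~Gaubert, and A.~Hochart, ``Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information,'' arXiv:1610.09651.

\bibitem{Hoc16}
A.~Hochart, ``An accretive operator approach to ergodic problems for zero-sum games,'' arXiv:1605.04520.

\bibitem{Hoc19}
A.~Hochart, ``An accretive operator approach to ergodic zero-sum stochastic games,'' arXiv:1708.05632.

\bibitem{EMPR20}
K.~Engel, T.~Mitsis, C.~Pelekis, and C.~Reiher, ``Projection inequalities for antichains,'' arXiv:1812.06496.

\bibitem{Chr72}
J.~P.~R. Christensen, ``On sets of Haar measure zero in abelian Polish groups,'' \emph{Israel J. Math.}, vol.~13, 1972.

\bibitem{Fed69}
H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Zaj78}
L.~Zaj\'i\v{c}ek, ``On the points of multiplicity of monotone operators,'' \emph{Comment. Math. Univ. Carolin.}, vol.~19, 1978.

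\bibitem{CIL92}
M.~G. Crandall, H.~Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, 1992.

\bibitem{Tra21}
H.~V. Tran, \emph{Hamilton--Jacobi Equations: Theory and Applications}. Amer. Math. Soc., 2021.

\bibitem{Kol92}
V.~N. Kolokoltsov, ``On linear, additive, and homogeneous operators in idempotent analysis,'' in \emph{Idempotent Analysis}, Adv. Soviet Math., vol.~13, 1992.

\end{thebibliography}

\end{document}
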